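# When maximal Fisher information forces a hexagonal grid: optimal arrangements of overlapping firing fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Hexagonal patterns are usually explained by a constraint, such as discs that may not overlap or a fixed number of sites that must serve a territory. The Fisher-information account of grid cells is of this kind: it forbids firing fields to overlap and thereby reduces to circle packing. Does hexagonal order survive without the constraint? We consider neurons whose rate is a fixed function of the distance to an arbitrary closed subset of the plane. Density, overlap and periodicity are all free, and bands or rings may compete with point-like fields.

We prove that if the information supplied by one cell first rises and then falls with this distance, a lattice maximizes the mean Fisher information. Suppose also that, on the rising flank, the inverse square root of this information is convex in squared distance. Then the optimal lattice is hexagonal, its spacing is unique, and every nearly optimal pattern resembles it around most locations. The condition holds for Poisson neurons with Gaussian or bump tuning of any width, and it cannot simply be omitted. In three dimensions the packing prediction fails: for an explicit tuning shape, a body-centered cubic lattice outperforms close packings of every spacing.

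## Introduction

A grid cell fires near many separate places, and on a flat surface these places form a hexagonal lattice [1]. Several theories attribute this geometry to efficient coding [2–4]; see [5] for a review. Mathis, Stemmler and Herz [2] showed that when radially symmetric fields do not overlap, the Fisher information of a module is proportional to the density of fields. The best code is then the densest packing. This gives the hexagonal lattice in the plane and predicts face-centered cubic (FCC) or hexagonal close packing (HCP) in space.

The hexagons in this argument come from the ban on overlap. Without it, a new field adds information but also cuts away the informative flanks of its neighbors. Indeed, the computations in [2] show that broad fields can cost the hexagonal lattice its advantage over a square lattice of equal spacing. Gaussian fields always overlap, so the argument does not cover them. Nor does it cover band-like patterns [6].

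Later work on summed Gaussian fields compares lattices of fixed density. Bétermin [7] gives asymptotic and numerical results. Cho and Jang [8] show that the hexagonal lattice beats any given competitor for sufficiently narrow fields, with a threshold that may depend on the competitor.

Here we keep the tuning model of [2] and remove every restriction on the arrangement. For single-peaked information profiles, we show that no planar pattern improves on the best lattice. Under a convexity condition, which includes all the bump functions of [2], that lattice is hexagonal and near-optimality forces local hexagonal order. Periodicity, symmetry and spacing then all follow from the objective.

The closest geometric result is Fejes Tóth's moment theorem [9], with its stability version [10]. It concerns a *monotone* function of the distance to a *prescribed number* of points, and our problem has neither feature. Briani and Bucur [11] found a hexagonal optimum for the ratio of mean to maximal distance. Edelsbrunner, Iglesias-Ham and Kurlin [12] found one, among lattices, for the area covered exactly once by equal discs. Those results each treat one functional, whereas ours apply to a class of profiles.

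## Model

### Firing patterns

Let $P\subset\mathbb R^2$ be any nonempty closed set, and let $\Omega(r)$ be a smooth tuning shape with $\Omega'(0)=0$. A neuron with spatial phase $c$ has mean rate $\Omega(\operatorname{dist}(x-c,P))$ at position $x$. For a lattice or a packing, this is the Voronoi construction of [2]. Parallel lines give band cells, and curves or irregular point sets give other patterns.

### Resolution and the information profile

Neurons are independent. Let $I(\omega)$ be the Fisher information of a spike count about its mean $\omega$, so that $I(\omega)=1/\omega$ for Poisson firing. The gradient of the distance has unit length almost everywhere outside $P$. A neuron at distance $r$ therefore contributes
$$F(r)=I(\Omega(r))\,\Omega'(r)^2$$
to the trace of the Fisher information matrix. We call $F$ the *information profile*. With phases spread uniformly over a square of side $L$, the trace per neuron is
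$$J_L(P)=\frac1{L^2}\int_{[0,L]^2}F(\operatorname{dist}(x,P))\,dx. \tag{1}$$
For periodic $P$, write $J(P)$ for the limit as $L\to\infty$.

We call a continuous profile **single-peaked** if:

- $F(0)\le0$, and $F$ increases strictly up to a radius $r_*$;
- beyond $r_*$ it decreases strictly to zero, which it either approaches at infinity or reaches and keeps;
- $\int_0^\infty F(r)\,r\,dr>0$, the value $+\infty$ being allowed.

Negative values near the origin allow a cost per spike to be subtracted. The last requirement is automatic when $F\ge0$.

The quantity $F^{-1/2}$ is the Cramér–Rao bound on the radial standard error for a single cell. Our second condition concerns its shape:

> **(C)** The function $s\mapsto F(\sqrt s)^{-1/2}$ is convex on the interval where $s\le r_*^2$ and $F(\sqrt s)>0$.

This condition places no restriction on the falling flank.

## Results

### No planar pattern beats the best lattice

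Let $\lambda$ be the supremum of $J(\mathcal L)$ over planar lattices of all shapes and densities.

**Theorem 1.** *For every single-peaked profile, some lattice attains $\lambda$, and*
$$\lim_{L\to\infty}\ \sup_P J_L(P)=\lambda,$$
*where $P$ ranges over all nonempty closed subsets of the plane. Rectangular lattices and equally spaced parallel lines are never optimal.*

### The optimal lattice is hexagonal

**Theorem 2.** *If $F$ is single-peaked and satisfies (C), the optimal lattice is unique up to rotation, and it is a hexagonal lattice $\mathcal H_*$. The mean of $F$ over the boundary of its Voronoi cell equals the mean over the cell.*

Changes on a set of density zero do not affect the limit of (1). Uniqueness among all patterns therefore takes the following form.

**Theorem 3.** *Let $F$ be single-peaked and satisfy (C). Suppose that $L_n\to\infty$ and $J_{L_n}(P_n)\to\lambda$, and fix $\varepsilon>0$. Call a point $x$ ordered if some congruent copy $\mathcal H$ of $\mathcal H_*$ satisfies*
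$$|\operatorname{dist}(y,P_n)-\operatorname{dist}(y,\mathcal H)|<\varepsilon\quad\text{whenever }|y-x|\le1/\varepsilon.$$
*Then the fraction of ordered points in $[0,L_n]^2$ tends to one. In particular, a doubly periodic closed set with $J(P)=\lambda$ is a copy of $\mathcal H_*$.*

Under the same assumptions, $\mathcal H_*$ also minimizes the Cramér–Rao bound on the squared error. A positive definite $2\times2$ information matrix obeys $\operatorname{tr}\mathbf J^{-1}\ge4/\operatorname{tr}\mathbf J$, and sixfold symmetry gives equality. Since information is additive, the comparison includes mixtures of patterns that share the tuning shape, such as two orthogonal families of bands.

### Tuning shapes covered by the theory

Condition (C) holds whenever $\log F$ is concave, in $r$ or in $r^2$, on the positive part of the rising flank. For Poisson firing and $s=r^2$, Theorems 2 and 3 thus cover:

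- Gaussian tuning $\Omega=e^{-s/2}$, with $F=se^{-s/2}$;
- Gaussian tuning on a baseline rate $a>0$, with $F=se^{-s}/(e^{-s/2}+a)$;
- Gaussian tuning with a cost $0<a<2$ per spike, with $F=(s-a)e^{-s/2}$.

They also cover the bump functions of [2],
$$\Omega(r)=\exp\!\Big(\frac{\theta_1}{\theta_2^2}-\frac{\theta_1}{\theta_2^2-r^2}\Big)\quad(r<\theta_2),\qquad \Omega(r)=0\quad(r\ge\theta_2), \tag{2}$$
for all $\theta_1,\theta_2>0$, although the resulting profiles need not be log-concave (see Methods). The loss of the hexagonal advantage seen in [2] is therefore a consequence of holding the spacing fixed.

For a Gaussian of width $\sigma$, numerical evaluation gives an optimal spacing of about $3.6\,\sigma$. The best equally spaced bands reach about 78% of the optimal information.

Some condition beyond a single peak is needed.

**Proposition 4.** *There is a nonnegative single-peaked profile for which no hexagonal lattice is optimal.*

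### Higher dimensions

The definition of $J$ extends to $\mathbb R^D$. There, overlap can change which structure is preferred.

**Proposition 5.** *Let $D=3$, with Poisson firing and $\Omega(r)=\max(1-r^2,0)^4$. A body-centered cubic (BCC) lattice has larger $J$ than FCC, HCP and every other close-packed stacking of hexagonal layers, whatever their spacing. Its value is within 1.1% of an upper bound valid for all periodic point sets.*

The same ordering of BCC and FCC is familiar from quantization [13]. In higher dimensions, avoiding overlap can cost more than abandoning order altogether.

**Proposition 6.** *Let $D=8$, and let $F\ge0$ be continuous, nonzero and supported in $[0,r_0]$. Centers drawn from a Poisson process of suitable intensity have larger expected information than any periodic arrangement of non-overlapping fields of radius $r_0$.*

## Discussion

For single-peaked profiles satisfying (C), hexagonal order in the plane needs neither a packing constraint nor an assumption of periodicity. Fields that are too close truncate each other's flanks, and fields that are too far apart leave uninformative gaps. These two losses suffice to produce a crystal.

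The optimal Gaussian fields overlap appreciably. A cost per spike can separate them without changing the symmetry. At $a=2$ the mean of $(s-a)e^{-s/2}$ is negative on every hexagonal lattice, so the optimal spacing diverges as $a\uparrow2$.

The three-dimensional prediction is less robust. Proposition 5 shows that close packing does not follow from Fisher information alone. Recordings in three dimensions have also failed to find a global lattice [14,15], although our result does not explain the arrangements observed there. We have not determined the optimum in any dimension above two.

Our conclusions concern one tuning shape, a large population, and rates set by the nearest center. They do not address summed fields. Nor do they address the global ambiguity of a periodic code, or the multiscale comparison with band cells raised in [2].

## Methods

In the first five subsections, $F$ is single-peaked and $g=F-\lambda$.

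### Edge means and existence of an optimal lattice

Every planar lattice is generated by two sides of a triangle with angles $A_1,A_2,A_3\le\pi/2$. Let $R$ be its circumradius. The Voronoi cell consists of twelve right triangles with hypotenuse $R$, four for each $i$. Their legs are $h_i=R\sin A_i$, which starts at the node, and $b_i=R\cos A_i$, which lies on the cell boundary.

A sufficiently coarse hexagonal lattice has $J>0$, so $\lambda>0$. Consider lattices with $J\to\lambda$. If $R\to0$, then $J\to F(0)\le0$, which is impossible. A uniform point of one of the right triangles has the form $t(h_i,ub_i)$, where $(t,u)$ has a fixed distribution on $(0,1]^2$. Its norm is at least $tuR$, so $R\to\infty$ would give $J\to0$.

Up to rotation, a subsequence therefore converges either to a lattice or, if an angle vanishes, to parallel lines $2R$ apart. The lines have value $R^{-1}\int_0^RF$. In both cases $\lambda<F(r_*)$. Hence $g$ has exactly two zeros $r_1<r_*<r_2$. It is positive between them and negative elsewhere.

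For $0\le h<R$, put $b=\sqrt{R^2-h^2}$ and define the *edge mean*
$$m(h,R)=\frac1b\int_0^bF\big(\sqrt{h^2+y^2}\big)\,dy.$$
For $h<h'<R$, put $b'=\sqrt{R^2-h'^2}$ and $y'=\sqrt{h'^2-h^2}$. A change of variables gives
$$m(h',R)=\frac1b\int_0^bF\big(\sqrt{h^2+y^2}\big)\rho(y)\,dy,\qquad
\rho(y)=\frac b{b'}\,\frac{y}{\sqrt{y^2-y'^2}}\,\mathbf 1_{y>y'}. \tag{3}$$
The weight $\rho$ has mean one on $(0,b)$. On $(y',b)$ it decreases from infinity to $(b/b')^2$.

**Lemma 1.** *If $h<h'<\min(r_1,R)$ and $m(h,R)\ge\lambda$, then*
$$m(h',R)-\lambda\ge(\lambda-F(h'))\,\frac{h'^2-h^2}{R^2}>0.$$
*Consequently, if $m(h_0,R)=\lambda$ and $h_0<r_1$, then $m(h,R)-\lambda$ has the sign of $h-h_0$ near $h_0$.*

*Proof.* The function $f(y)=F(\sqrt{h^2+y^2})-F(h')$ is negative for $y<y'$. On $(y',b)$ it changes sign at most once, from positive to negative. Let $y_0$ be the point of change, or $y_0=b$ if there is none. Then
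$$\int_0^bf\rho\ \ge\ \rho(y_0)\int_{y'}^bf\ \ge\ \rho(y_0)\int_0^bf.$$
Thus $m(h',R)-F(h')\ge(b/b')^2(\lambda-F(h'))$, which implies the claim. ∎

Equally spaced lines are limits of lattices, so $\int_0^Rg\le0$ for every $R$. Suppose equality holds for some $R>0$. Then $g(R)=0$. For small $x>0$, split
$$\int_0^Rg\big(\sqrt{x^2+y^2}\big)\,dy$$
at $y=\sqrt{R^2-x^2}$. By Lemma 1 with $h=0$, the first part is at least a positive constant times $x^2$. The second part is $o(x^2)$ because $g(R)=0$. The lattice $2\varepsilon\mathbb Z\times2R\mathbb Z$ would then have $J>\lambda$ for small $\varepsilon$.

Lines are therefore strictly suboptimal, and every maximizing sequence of lattices has a subsequence converging to an optimal lattice.

### Polygons and their variation

By a *polygon* we mean a convex polygon with $k\ge3$ vertices on a circle of radius $R$. Side $i$ cuts off an arc of angle $2A_i$, where $A_i>0$ and $\sum A_i=\pi$. Its half-length is $h_i=R\sin A_i$, and its signed distance from the center is $b_i=R\cos A_i$. At most one side has $b_i\le0$.

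Let $\psi(h,b)$ be the integral of $g(|x|)$ over the triangle with vertices $0,(h,0),(h,b)$, counted with the sign of $b$. Define
$$\Phi=2\sum_i\psi(h_i,b_i),\qquad c_i=\int_0^{b_i}g\Big(\sqrt{h_i^2+y^2}\Big)\,dy.$$
For a non-obtuse triangle $T$ generating the lattice $\mathcal L$, the decomposition above gives
$$\Phi(T)=\operatorname{area}(T)\,\big(J(\mathcal L)-\lambda\big)\le0. \tag{4}$$

The next formula is an analogue of the formulas of Bollobás [16] and Csikós [17] for moving discs and balls.

**Lemma 2.** *The $h_i$ are smooth local coordinates on the space of polygons with $k$ sides. If $h_j$ decreases and the other $h_i$ stay fixed, $A_j$ strictly decreases. Moreover,*
$$d\Phi=2\sum_i c_i\,dh_i. \tag{5}$$

*Proof.* We have $dh_i=\sin A_i\,dR+b_i\,dA_i$ and $\sum dA_i=0$. Take a nonzero variation with $dh_i=0$ for all $i\ne j$. The first two claims follow if $dh_j$ and $dA_j$ are nonzero and have the same sign.

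If $b_i=0$ for some $i\ne j$, then $dR=0$, $dA_j=-dA_i\ne0$ and $dh_j=b_j\,dA_j$ with $b_j>0$. Otherwise $dR\ne0$, and with $S=\sum_{i\ne j}\tan A_i$ we obtain
$$dA_j=S\,dR/R,\qquad dh_j=(\sin A_j+S\cos A_j)\,dR.$$
Both coefficients are positive if no angle is obtuse. If $A_j$ is obtuse, strict superadditivity of the tangent gives $0<S<\tan(\pi-A_j)$, and both are again positive. If another angle is obtuse, it gives $S<-\tan A_j$, and both are negative.

For (5), put $G(r)=\int_0^rg(t)\,t\,dt$. Then
$$\psi(h_i,b_i)=\int_0^{\pi/2-A_i}G(h_i/\cos\alpha)\,d\alpha.$$
Its differential is $c_i\,dh_i-G(R)\,dA_i$, and the last terms sum to zero. ∎

### Proof of Theorem 1

An obtuse triangle can have $\Phi>0$, so polygons must be treated in groups. A *patch* is a finite family of polygons, glued along sides of equal length in the pattern of a tree, such that:

- every free side has $b\ge0$;
- every glued side has $b+b'\ge0$, where $b$ and $b'$ belong to the two polygons.

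A patch need not embed in the plane. Its *size* is $\sum(k-2)$, and its value $\Phi$ is the sum over its polygons. In (5), the coefficient of a glued side is
$$2(c+c')=2\int_{-b'}^{b}g\big(\sqrt{h^2+y^2}\big)\,dy. \tag{6}$$

Draw an arrow out of a polygon across any side with $b<0$, as in the flow on Delaunay cells [18]. Such a side is glued, and the radius does not decrease along the arrow. Each polygon has at most one outgoing arrow.

Call a patch *reduced* if every glued side carries an arrow and has $b+b'>0$. Radii then increase strictly along arrows, and all arrows lead to one root polygon.

**Lemma 3.** *Let $K>r_2$. Suppose a reduced patch maximizes $\Phi$ among patches of its size whose free sides have $h\le K$. Then it is a single acute triangle with $R>r_2$.*

*Proof.* Take a polygon with no incoming arrow, and suppose its radius satisfies $R\le r_2$. With at most one exception, its sides are free and have $b>0$. The exception is an outgoing side or a diameter.

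Each non-exceptional side can be lengthened or shortened slightly with the other lengths fixed. If there is a diameter, we instead let its length adjust so that it remains a diameter. This is possible by solving $\sum\arcsin(h_i/R)=\pi/2$, summed over the other sides, and the diameter contributes nothing to (5).

Maximality gives $c_i=0$ for all non-exceptional sides. Since $g>0$ on $(r_1,r_2)$, these sides have $h_i<r_1$. Choose two of them, and increase $A_1$ while decreasing $A_2$ by the same amount, at fixed $R$. Then $h_1$ increases and $h_2$ decreases. By Lemma 1, $c_1$ becomes positive and $c_2$ becomes negative. Thus $\Phi$ increases, a contradiction.

Hence every radius exceeds $r_2$. We now apply the first of the following moves that is available.

1. *The root has a side with $b=0$.* This side is free. Shorten it. By Lemma 2, $b$ becomes positive, and $c<0$ because $g(R)<0$.
2. *There is a glued side.* Shorten it. The distances in (6) lie between the radii of its two polygons, so (6) is negative.
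3. *The patch is one polygon with at least four sides.* Cut it along a diagonal into two glued polygons, which preserves size and value. Shorten the diagonal. The two corresponding angles decrease from $A+A'=\pi$, so $b+b'=h(\cot A+\cot A')$ becomes positive. The distances in (6) are close to $R$, so (6) is negative.

In each case all other inequalities defining a patch are strict, and no free side is lengthened. A small move is therefore allowed, and it increases $\Phi$. Only a single acute triangle remains. ∎

**Lemma 4.** *Every patch has $\Phi\le0$.*

*Proof.* Suppose not, and take a counterexample of smallest size $n$. Choose $K>r_2$ bounding the half-lengths of its free sides. We maximize $\Phi$ over patches of size $n$ with this bound.

There are finitely many gluing patterns, and the triangle inequality bounds all side lengths. Following arrows from any polygon leads to one with all $b_i\ge0$. That polygon has an angle $A_i\in[\pi/k,\pi/2]$, so its radius is bounded. Hence all radii are bounded, and we may take a maximizing sequence whose radii and angles converge. The value $\Phi$ is continuous in the limit, since $|\psi(h,b)|\le\|g\|_\infty h|b|/2$.

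Suppose some sides shrink to length zero. Cut at those sides, delete them, and discard polygons with no sides left. A remaining polygon has at least two sides. If it has exactly two, then $h_1=h_2$, $b_1=-b_2$ and $\Phi=0$. Remove it, gluing its neighbors together if there are two and leaving a free side if there is one. Adding the inequalities at its two sides shows that the patch conditions persist. We obtain patches of smaller size with positive total value, contrary to minimality.

The maximum is therefore attained. Merge polygons across every side with $b+b'=0$. They have the same circumcircle, and size and value are preserved. No remaining glued side has both $b\ge0$ and $b'\ge0$, because cutting there would give two smaller patches with positive total value. The maximizer is thus reduced. Lemma 3 and (4) give $\Phi\le0$, a contradiction. ∎

Now let $P$ be doubly periodic with finitely many points per period. Its Delaunay cells are polygons. The Voronoi edge dual to a Delaunay side has length $b+b'>0$. Joining each Voronoi edge to its two nodes gives
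$$\int_{\text{period cell}}g(\operatorname{dist}(x,P))\,dx=\sum_Q\Phi(Q),$$
where $Q$ runs over the Delaunay cells modulo the periods.

Glue these cells only across sides that carry arrows. Radii increase strictly along arrows, and each cell has at most one outgoing arrow, so the resulting graph is a forest. Its components are patches. Lemma 4 gives $J(P)\le\lambda$.

For a general closed set $P$, choose $K$ such that $|F|<\varepsilon$ on $[K,\infty)$. Take a finite $\delta$-net of $P\cap[0,L]^2$, add a corner of the square, and repeat periodically to obtain $P'$. At points of the square farther than $K$ from its boundary, the distances to $P$ and $P'$, truncated at $K$, differ by at most $\delta$. For small $\delta$, uniform continuity gives
$$J_L(P)\le J(P')+O(\varepsilon)+O(K/L),$$
uniformly in $P$. This proves the limit in Theorem 1.

Finally, the triangle of an optimal lattice has $\Phi=0$, so it is a maximizing patch by Lemma 4. By Lemma 3 it is acute and has $R>r_2$. In particular, the lattice is not rectangular. ∎

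### Proof of Theorem 2

For the acute triangle of an optimal lattice, (5) gives $c_1=c_2=c_3=0$. Thus
$$m(h_1,R)=m(h_2,R)=m(h_3,R)=J(\mathcal L)=\lambda. \tag{7}$$
This proves the assertion about the boundary mean. Order the sides so that $h_1\le h_2\le h_3$, and suppose that $h_1<h_3$. We show that (7) is impossible.

**Two integral identities.** Rescale so that $h_1=1$. Write
$$b=b_1,\qquad y=\sqrt{r^2-1},\qquad y_3^2=h_3^2-1=b^2-b_3^2.$$
Let $H$ be the height of the triangle over its shortest side, and put $\gamma=2b/H$. The three right triangles with legs $h_i,b_i$ have total area $H/2$. For $r<R$, the circle of radius $r$ meets them in the total angle
$$\Theta=\frac\pi2-\sum_{h_i<r}\arccos\frac{h_i}r.$$
Put $w(y)=1-\gamma y\Theta\le1$ and $W=\gamma\pi/4$. Computing the total area gives $\int_0^bw\,dy=W$. Two of the equalities in (7) now read
$$\int_0^bFw\,dy-W\int_0^1F(\sqrt s)\,ds=0, \tag{8}$$
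$$\int_0^bF\,(1-\rho)\,dy=0. \tag{9}$$
Here $\rho$ is the weight (3) for $h=1$ and $h'=h_3$. In integrals over $y$, profiles are evaluated at $\sqrt{1+y^2}$.

**A lower bound on $w$.** We claim that
$$\big(\tfrac12+y^2\big)\,w(y)\ge b_3^2\qquad(0<y<b). \tag{10}$$
Put $E=R\cos(A_3-A_2)\le R$. Trigonometry gives $H=E+b$ and $2b_2b_3=R(E-b)$, so $\gamma<1$. Since $E-b^2/E\le R-b^2/R=1/R$,
$$2b_3^2\le2b_2b_3=\frac{R(E^2-b^2)}H\le\frac EH=1-\frac\gamma2.$$

Next, $\arctan u\le u/2+u/(2+u^2)$ for $u\ge0$. Indeed, the difference vanishes at zero and has derivative
$$\frac{2u^2+u^4+u^6}{2(1+u^2)(2+u^2)^2}\ge0.$$
As $\Theta\le\arctan(1/y)$, it follows that $w\ge1-\gamma+\gamma/(4y^2+2)$. Hence $(\frac12+y^2)w\ge\frac12-\frac\gamma4\ge b_3^2$.

**A monotone ratio.** On $(y_3,b)$, the positive function $(\rho-1)/w$ is decreasing. To see this, put $q=y_3^2/y^2$. Then
$$(y\rho)'=\frac b{b_3}\,\frac{1-2q}{(1-q)^{3/2}}\le\frac b{b_3}\sqrt{1-q}\le1,$$
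so $y(\rho-1)$ is nonincreasing. On the same interval, $\Theta\le\arcsin(1/r)\le\pi/(2r)$ and
$$\frac{d\Theta}{dy}=-\sum_i\frac{h_i\,y}{r^2\sqrt{r^2-h_i^2}}\le-\frac3{r^2}.$$
Therefore $(y^2\Theta)'\le\pi(y/r)-3(y/r)^2\le\pi^2/12<1$, and $yw$ is increasing.

**Two immediate cases.** Suppose $F(1)\le0$. Then $F-F(1)$ is negative for $r<1$ and nonnegative for $r>1$. This contradicts (8), because $w>0$ and (8) is unchanged by subtracting a constant from $F$.

Suppose $F(1)>0$ and $F(1)\ge F(h_3)$. Then $(F-F(h_3))(1-\rho)$ is nonnegative on $(0,b)$ and positive on an interval. This contradicts (9).

**A comparison profile.** In the remaining case, normalize so that $F(h_3)>F(1)=1$. Choose $\beta>0$ such that
$$F_0(r)=\big(1-\beta(r^2-1)\big)^{-2}$$
agrees with $F$ at $h_3$. Below the pole of $F_0$,
$$F\le F_0\ \text{ on }[0,1],\qquad F\ge F_0\ \text{ on }[1,h_3],\qquad F\le F_0\ \text{ beyond }h_3. \tag{11}$$
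To check this, note that $F-F_0$ decreases beyond $r_*$. On the positive part of the rising flank, $F^{-1/2}-F_0^{-1/2}$ is convex in $r^2$ by (C), and it vanishes at $r=1$. If $h_3\le r_*$, it also vanishes at $h_3$. If $h_3>r_*$, it is negative at $r_*$. Either way (11) follows.

Define a cutoff $z\in(0,b)$ by
$$b^2-z^2=4\beta b_3^2z^2. \tag{12}$$
The function $F_0$ is finite for $y\le z$. This is clear if $z\le y_3$, and if $z>y_3$ then (12) gives $\beta z^2<1/4$.

Since $\int_0^1F_0(\sqrt s)\,ds=1/(1+\beta)$, the left side of (8), evaluated on $F_0$ cut off at $z$, is
$$Z=\int_0^zF_0w\,dy-\frac W{1+\beta}.$$
Using $F_0\ge1+2\beta y^2$, then (10) and $w\le1$, we obtain
$$(1+\beta)Z\ge2\beta\int_0^z\big(\tfrac12+y^2\big)w\,dy-\int_z^bw\,dy
\ge2\beta b_3^2z-(b-z)=\frac{(b-z)^2}{2z}>0.$$
If $z\le y_3$, then (11) and $F\ge0$ for $r\ge1$ show that the left side of (8) is at least $Z$. This is a contradiction.

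Suppose instead that $z>y_3$, and put $z_3=\sqrt{z^2-y_3^2}$. For $0\le u\le1$,
$$1-\beta y_3^2-\beta z_3^2u^2\ge(1-\beta y_3^2)(1-\beta z^2u^2),$$
because the difference is $\beta y_3^2u^2(1-\beta z^2)$. Substituting $\sqrt{y^2-y_3^2}=z_3u$ therefore gives
$$\int_0^zF_0\rho\,dy\le\frac{b\,z_3}{b_3\,z}\,(1-\beta y_3^2)^{-2}\int_0^zF_0\,dy.$$
By (12), $\big(bz_3/(b_3z)\big)^2=1-4\beta y_3^2\le(1-\beta y_3^2)^4$. Hence
$$\int_0^zF_0\,(1-\rho)\,dy\ge0. \tag{13}$$

Let $\kappa=(\rho(z)-1)/w(z)>0$ and $\chi=1-\rho+\kappa w$. By the monotone ratio, $\chi$ is positive on $(0,y_3)$, negative on $(y_3,z)$ and positive on $(z,b)$. Add $\kappa$ times (8) to (9), and apply (11) and (13):
$$0=\int_0^bF\chi\,dy-\kappa W\int_0^1F(\sqrt s)\,ds
\ \ge\ \int_0^zF_0\chi\,dy-\frac{\kappa W}{1+\beta}\ \ge\ \kappa Z>0.$$
This contradiction proves that every optimal triangle is equilateral.

**Uniqueness of the spacing.** Put $a_h(r)=\pi/6-\arccos\min(h/r,1)$ and $t_+=\max(t,0)$. For any acute triangle,
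$$\Phi=2\int_0^\infty g(r)\,\big(a_{h_1}+a_{h_2}+a_{h_3}\big)_+\,r\,dr.$$
Suppose the equilateral triangles with half-sides $h<h'$ are both optimal, so that both have $\Phi=0$. The acute triangle with half-sides $h,h',h'$ then has
$$\Phi=2\int_0^\infty g\,\big[(a_h+2a_{h'})_+-(a_h)_+-2(a_{h'})_+\big]\,r\,dr.$$
The bracket is negative between the circumradii $2h/\sqrt3$ and $2h'/\sqrt3$, and zero elsewhere. Both radii exceed $r_2$, so $\Phi>0$. This contradicts (4). ∎

### Proof of Theorem 3

Translate $P_n$ so that a uniform random point of $[0,L_n]^2$ becomes the origin. The closed subsets of the plane, including the empty set, form a compact metrizable space under local convergence of their distance functions (the Fell topology). Any subsequential limit in law is a translation-invariant random closed set $X$. It suffices to show that $X$ is almost surely a copy of $\mathcal H_*$.

Let $\mu$ be the law of $\operatorname{dist}(0,X)$, so that $\int F\,d\mu=\lambda$. Let $\mu_{\mathcal L}$ be the law of the distance from a uniform point to a lattice $\mathcal L$.

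Consider a continuous function $\varphi$ that equals $f_-(F)$ on the rising flank and $f_+(F)$ on the falling flank, where $f_\pm$ are smooth and $f_-(F(0))=f_+(0)=0$. For small $|\eta|$, the profile $F+\eta\varphi$ is single-peaked. Let $\mathcal L_\eta$ be an optimal lattice for it. Theorem 1 gives
$$\lambda+\eta\int\varphi\,d\mu\ \le\ \int(F+\eta\varphi)\,d\mu_{\mathcal L_\eta}\ \le\ \lambda+\eta\int\varphi\,d\mu_{\mathcal L_\eta}.$$
As $\eta\to0$, the lattices $\mathcal L_\eta$ are maximizing for $F$, so they converge to $\mathcal H_*$ up to rotation. Taking both signs of $\eta$ yields $\int\varphi\,d\mu=\int\varphi\,d\mu_{\mathcal H_*}$. Since both flanks are strictly monotone, these test functions show that the two measures agree on $(0,r_2)$.

Let $2h$ be the spacing of $\mathcal H_*$, and let $\nu_*=1/(2\sqrt3h^2)$ be its density. By (7), $h<r_2$. Thus
$$\Pr\big(0<\operatorname{dist}(0,X)<r\big)=\pi\nu_*r^2\qquad(r\le h). \tag{14}$$

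Call a point of $X$ *exposed* if it is a nearest point to some point outside $X$. An open disc disjoint from $X$ touches it. If an open unit square contains $N$ exposed points, the part of the square where $0<\operatorname{dist}(x,X)<r$ therefore has area at least $(N\pi/2-o(1))r^2$ as $r\to0$. By (14) and Fatou's lemma, the exposed points are almost surely locally finite.

Exposed points are dense in $\partial X$, so $\partial X$ is locally finite. The complement of a locally finite planar set is connected. Hence $X$ is either the whole plane or locally finite.

Let $\nu$ be the expected number of isolated points of $X$ per unit area. Each contributes a full small disc, so Fatou's lemma now gives $\nu\le\nu_*$. On the other hand, (14) and the union bound give $\pi\nu_*h^2\le\pi\nu h^2$. Thus $\nu=\nu_*$ and the union bound is an equality. The open discs of radius $h$ about the isolated points are therefore almost surely disjoint.

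In a packing of discs of radius $h$, every Voronoi cell has area at least $2\sqrt3h^2=1/\nu_*$, with equality only for the circumscribed regular hexagon [9]. By translation invariance, $\nu$ times the mean cell area is the probability that $X$ is nonempty and locally finite. This probability must therefore be one, and all cells must be such hexagons. Hence $X$ is a copy of $\mathcal H_*$.

For a doubly periodic $P$, the limit $X$ is a random translate of $P$, which proves the last assertion. ∎

### The bump profile

For (2) with Poisson firing, put $s=r^2/\theta_2^2$, $u=1-s$ and $\theta=\theta_1/\theta_2^2$. Then $F$ is proportional to $su^{-4}e^{-\theta/u}$. With $f=F^{-1/2}$ and $t=\theta/(2u)$, differentiation in $s$ gives
$$\frac{f''}f=\Big(\frac1{2s}-\frac{t-1}u\Big)^2+\frac1{2s^2}+\frac1{su}+\frac1{u^2}>0.$$
Also $f\to\infty$ at both ends of $(0,1)$. Thus $F$ is single-peaked and satisfies (C).

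### Proof of Proposition 4

Start with $F=\mathbf 1_{[0,1]}+\mathbf 1_{[1-\varepsilon,1]}$. Lines two units apart have $J=1+\varepsilon$.

For a hexagonal lattice, let $S(r)$ be the fraction of its cell lying beyond radius $r$. Then
$$J=1-S(1)+[S(1-\varepsilon)-S(1)].$$
Because the cell is star-shaped, $1-S(1-\varepsilon)\ge(1-\varepsilon)^2(1-S(1))$, so the bracket is at most $2\varepsilon$. Hence $J>1$ requires $S(1-\varepsilon)<4\varepsilon$.

In that case, the part of the cell beyond radius $1-\varepsilon$ consists of six corners of diameter $O(\sqrt\varepsilon)$. The bracket is then $O(\varepsilon^{3/2})$. Thus every hexagonal lattice has $J\le1+O(\varepsilon^{3/2})$, uniformly in its spacing.

Fix a small $\varepsilon$ and approximate $F$ from below, almost everywhere, by nonnegative single-peaked profiles. The bound for hexagonal lattices persists, while the value of the lines tends to $1+\varepsilon$. ∎

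### Proofs of Propositions 5 and 6

Let $B$ be the largest mean of $F(|x|)$ over a ball centered at the origin. Integrating along rays in each Voronoi cell shows that $J(P)\le B$ for every periodic point set.

For Proposition 5, $F/64=s(1-s)^2$ when $s=r^2\le1$, and $F=0$ otherwise. We use the following Voronoi cells:

- FCC: $|x_i|+|x_j|\le1$ for all $i\ne j$, of volume $2$.
- BCC: $|x_i|\le2$ and $|x_1|+|x_2|+|x_3|\le3$, of volume $32$.

The first is a cube with six pyramids attached, and the second is an octahedron with six pyramids removed. Integrating over these pieces gives the following means.

| Cell | $\langle r^2\rangle$ | $\langle r^4\rangle$ | $\langle r^6\rangle$ |
|---|---|---|---|
| FCC | $3/8$ | $41/240$ | $1397/16128$ |
| BCC | $19/8$ | $409/60$ | $27217/1260$ |

In any close-packed stacking, the layer plane cuts each cell into two halves, each congruent to half of the FCC cell. All such stackings of a given spacing therefore have the same $J$. After scaling lengths by $\sqrt t$,
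$$\frac{J_{\rm FCC}}{64}\le\frac38t-\frac{41}{120}t^2+\frac{1397}{16128}t^3.$$
On $[0,2]$ this cubic has its maximum at $t\approx0.780$, where it is below $0.1258$. For $t>2$, dividing $\int_{\mathbb R^3}F/64=32\pi/315$ by the cell volume $2t^{3/2}$ gives a bound below $0.06$.

The BCC cell at $t=1/8$ lies inside the unit ball, so the table gives
$$\frac{J_{\rm BCC}}{64}=\frac{19}{64}-\frac{409}{1920}+\frac{27217}{645120}>0.12604.$$
Finally, $B/64$ is the maximum of $\frac35t-\frac67t^2+\frac13t^3$ on $[0,1]$, which is below $0.12742$. This proves Proposition 5.

For Proposition 6 we compare balls with random centers, as in Zador's bounds for quantization [19]. Let $v_0$ be the volume of a ball attaining $B$, and take a Poisson process of intensity $1/v_0$. The volume of the largest empty ball about the origin has density $v_0^{-1}e^{-v/v_0}$. This is at least $1/(ev_0)$ on $[0,v_0]$, so the expected information is at least $B/e$.

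Non-overlapping fields give at most $\Delta_8B$, where $\Delta_8=\pi^4/384$ is the largest density of a ball packing in $\mathbb R^8$ [20]. Since $\Delta_8<0.254<1/e$, the claim follows. ∎
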